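# Sharp Chain Rules for the Energy Distance in Reverse Markov Engression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse Markov Engression trains each transition on states of the forward process, but runs it on states produced by other fitted transitions. We ask how large the final Energy Distance can be when every step has error at most $\delta$ under its training distribution. Consider a fixed number $S\ge2$ of steps on $[0,1]^q$, with intermediate densities bounded above and below, a bounded target density, and true and fitted generators that are $\beta$-Hölder in the state. We determine the worst case up to constants for all $\beta$, $q$ and $S$, both with and without the stability condition of Huang, Xu and Zhu (2026). If $\beta>(q+1)/2$, the worst case has order $\delta$ and the stability condition holds automatically. If $\beta<(q+1)/2$, a power of $\delta$ is lost even under that condition, and for $\beta<1$ each additional step worsens the exponent. If the target may be singular and $q\ge2$, a power is lost at every smoothness. We also show that, without regularity of the fitted networks or density bounds, exact empirical risk minimizers can be inconsistent under the conditions of Huang et al.

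## 1 Introduction

Many generative models reach a complicated distribution through a sequence of simple random transitions. Engression (Shen and Meinshausen, 2025) fits one such transition by minimizing the energy score of a generator. Reverse Markov Engression (Shen et al., 2025) fits a generator to each step of a time-reversed noising process and composes the results.

Finite-sample theory for a single step has been developed by Chai et al. (2026), Huang et al. (2026), Chen et al. (2026) and Tan et al. (2026). Huang et al. also treat the composed sampler. They assume that the true reverse transitions are stable in the reproducing kernel Hilbert space (RKHS) of the Energy Distance, and they state that the sampler then converges at the rate of its hardest step.

Stability of the true transitions does not address the change of input distribution between training and sampling. For example, let each of two true transitions ignore its input and return a uniform point of the cube. Suppose the first fitted transition rounds a uniform point to a fine grid. Suppose the second is correct everywhere except on that grid, where it returns zero. The first error is arbitrarily small and the second is zero, yet the sampler always returns zero. This raises the question studied here: *how regular must the fitted generators be for stepwise Energy Distance errors to add up, and how much is lost when they are less regular?*

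Compounding under a change of input distribution is well known in imitation learning (Ross and Bagnell, 2010; Simchowitz et al., 2025), where the main concern is dependence on the horizon. Telescoping bounds for Markov kernels in Wasserstein distance appear in Rudolf and Schweizer (2018) and Asadi et al. (2018). Debes and Tuytelaars (2026) characterize the maps that contract a maximum mean discrepancy, and Modeste and Dombry (2024) compare such discrepancies with Wasserstein distances. On a cube, the Energy Distance $\mathcal D$ satisfies $\mathcal D^2\lesssim W_1\lesssim\mathcal D^{2/(q+1)}$. For Lipschitz fitted generators, Wasserstein telescoping therefore turns stepwise errors $\delta$ into a final bound $\delta^{1/(q+1)}$.

Two difficulties arise in improving this bound. First, a fitted state distribution can be singular however accurate it is, so no density ratio is available. Second, its accuracy does not determine the damage it causes at the next step, which depends on how concentrated it is. We track separately the finest scale at which the fitted distribution has a histogram bounded in $L^2$, and we use the training errors to propagate that scale.

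We make three contributions.

First, we show that Theorem 2 of Huang et al. (2026) needs an additional hypothesis: under its conditions, some exact empirical risk minimizers are inconsistent.

Second, under density bounds, we find the exact order of the worst-case final error for every smoothness, response dimension and fixed number of steps. The threshold is $(q+1)/2$ derivatives. Above it the stability condition is redundant, and below it the condition does not prevent a loss of rate.

Finally, we show that the bound on the target density is essential when $q\ge2$. Without it, the exponent stays at $2/(q+1)$ for all $\beta\ge2$, and stability cannot raise it to one.

## 2 Reverse Markov Engression and Its Errors

Let $X$ be a covariate, and let $Y^0,\dots,Y^S$ be a forward process in $\mathcal Y=[0,1]^q$, where $Y^0$ is the response and $S\ge2$. Write $P_s(\cdot\mid x)$ for the law of $Y^s$ given $X=x$. The reference law $P_S$ is known. The true reverse kernel $K_s(x,y)$ is the law of $Y^{s-1}$ given $(X,Y^s)=(x,y)$, and it is generated by $g_s^*(x,y,\varepsilon_s)$ with independent noise $\varepsilon_s$. A fitted generator $\hat g_s$ defines a kernel $\hat K_s$. For each $x$,
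$$
P_{s-1}=P_sK_s,\qquad \hat P_S=P_S,\qquad \hat P_{s-1}=\hat P_s\hat K_s .
$$

For independent $U,U'\sim P$ and $V,V'\sim Q$, the Energy Distance is defined by
$$
\mathcal D^2(P,Q)=2\mathbb E\|U-V\|-\mathbb E\|U-U'\|-\mathbb E\|V-V'\| .
$$
The population loss at step $s$ is
$$
\mathcal L_s(g)=\mathbb E\Big\{\|Y^{s-1}-g(X,Y^s,\varepsilon_s)\|-\tfrac12\|g(X,Y^s,\varepsilon_s)-g(X,Y^s,\varepsilon_s')\|\Big\}.
$$
Its unbiased empirical version $\hat{\mathcal L}_s$ uses $n$ independent trajectories and $m\ge2$ noise draws for each. The second term is averaged over distinct pairs of draws.

The stepwise errors $e_s$ and the final error $\mathcal E$ are
$$
e_s^2=\mathbb E\,\mathcal D^2\{\hat K_s(X,Y^s),K_s(X,Y^s)\}=2\{\mathcal L_s(\hat g_s)-\mathcal L_s(g_s^*)\},\qquad
\mathcal E=\mathbb E_X\mathcal D\{\hat P_0(\cdot\mid X),P_0(\cdot\mid X)\}.
$$
Single-step theory controls $e_s$. By a chain rule we mean a bound on $\mathcal E$ in terms of $\max_se_s$.

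## 3 Generator Classes and Theoretical Results

All proofs are in the Supplementary Material.

### 3.1 Unrestricted networks

Take $S=2$ and scalar variables. Let $X$ and $Y^2$ be independent and uniform on $[0,1]$, and set $Y^0=X$ and $Y^1=(Y^0)^2$. Let the noise be uniform on $[-1,1]$. The true generators $g_1^*=x$ and $g_2^*=x^2$ are smooth and do not depend on the state. Let $\mathcal G_s$ be the class of ReLU networks of width $W_s$ and depth $H_s$, clipped to $[0,1]$.

**Proposition 1.** *Suppose that $W_1\ge10$ and $H_1/\{H_2\log(W_2+1)\}\to\infty$. There are networks $\hat g_1\in\mathcal G_1$ that exactly minimize both $\hat{\mathcal L}_1$ and $\mathcal L_1$, and for which $\mathcal E\to2\sqrt2/3$ uniformly over $\hat g_2\in\mathcal G_2$.*

**Remark 1.** This model satisfies Conditions 4, 5 and 7 of Huang et al. (2026), for any smoothness indices $\beta_1,\beta_2$ and with stability constants zero. Their Condition 6 permits the sizes above. One example is fixed widths with the usual depths $H_s\asymp n^{3/(6+4\beta_s)}\log n$ and $\beta_1<\beta_2$. Their Theorem 2 therefore cannot hold for every choice of minimizers. We have not seen the supplement containing their propagation lemma. Proposition 1 does not contradict an inequality whose local errors are averaged over the fitted states.

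### 3.2 Hölder generators

Let $k$ be the largest integer strictly below $\beta$. The ball $\mathcal H^\beta(\mathcal Y,B)$ contains the functions whose derivatives of order at most $k$ are bounded by $B$ and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $B$. Fix $\beta>0$, $B\ge2$ and $M\ge0$. The following conditions are imposed for every $x$.

**Condition 1.** (a) The laws $P_1,\dots,P_S$ have densities on $\mathcal Y$ with values in $[1/B,B]$. (b) The target $P_0$ has a density bounded above by $B$.

**Condition 2.** For every $s$ and every noise value, $g_s^*(x,\cdot,\varepsilon)$ and $\hat g_s(x,\cdot,\varepsilon)$ map $\mathcal Y$ to itself and have components in $\mathcal H^\beta(\mathcal Y,B)$.

**Condition 3 (stability).** For every $s$ and all probability measures $\mu,\nu$ on $\mathcal Y$, we have $\mathcal D(\mu K_s,\nu K_s)\le M\mathcal D(\mu,\nu)$.

**Remark 2.** Condition 1(a) holds for any target if the forward process is reflected Brownian motion observed at fixed positive times, as in Lou and Ermon (2023). By RKHS duality, Condition 3 is Condition 7 of Huang et al.

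Condition 2 requires no smoothness in the noise. The generators in our lower bounds are nevertheless jointly $\beta$-Hölder in the state and a bounded noise vector, with norms independent of the error level. For $\beta\le1$ that noise is uniform. For $\beta>1$ its law depends on the error level.

Let $\Omega(\delta)$ be the supremum of $\mathcal E$ over all true and fitted chains that satisfy Conditions 1 and 2 and have $\max_se_s\le\delta$. Define $\Omega^{\rm st}(\delta)$ in the same way with Condition 3 added. Put
$$
\kappa=\frac{q+1}{2},\qquad b=\min(\beta,1).
$$
Throughout, $0<\delta\le1/2$. Implicit constants depend on $q,\beta,B,S$, and on $M$ when stability is assumed.

**Theorem 1.** *If $q$ is even and $\beta=\kappa$, then $\Omega(\delta)\asymp\delta\sqrt{\log(1/\delta)}$. In all other cases,*
$$
\Omega(\delta)\asymp\delta^{\gamma},\qquad \gamma=\min\Big\{1,\ \frac{2\beta\,b^{S-2}}{q+1}\Big\}.
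$$
*If $\beta>\kappa$, or if $q$ is odd and $\beta=\kappa$, then Conditions 1 and 2 imply Condition 3 with $M$ depending only on $q,\beta,B$.*

The next theorem gives the exact gain from assuming stability.

**Theorem 2.** *For all $\beta>0$, $q\ge1$ and $S\ge2$,*
$$
\Omega^{\rm st}(\delta)\asymp\delta^{\gamma^{\rm st}},\qquad
\gamma^{\rm st}=\min\Big\{1,\ \frac{\beta(2+q\theta_S)}{2\beta+q}\Big\},
$$
*where*
$$
\theta_S=\frac{2b}{b+q}+\Big(\frac2{q+1}-\frac{2b}{b+q}\Big)\Big(\frac{qb}{qb+b+q}\Big)^{S-2}.
$$
*The lower bound holds already when $Y^0,\dots,Y^S$ are independent and uniform.*

**Remark 3.** For $1\le\beta<\kappa$, the exponents are
$$
\gamma=\frac{2\beta}{q+1},\qquad \gamma^{\rm st}=\frac{2\beta}{q+1}\cdot\frac{2q+1}{2\beta+q}<1 .
$$
In this range stability improves the exponent by a factor smaller than two. Networks with a bounded Lipschitz constant correspond to $\beta=1$. They lose nothing when $q=1$, whereas for $q=3$ the two exponents are $1/2$ and $7/10$.

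For $\beta<1$, both exponents decrease strictly with $S$. For example, $q=1$ and $\beta=1/2$ give $\gamma^{\rm st}=3/4,\ 11/16,\dots$, with limit $2/3$. In the extremal chain, each fitted transition behaves correctly except near the grid produced by its predecessor. There it moves mass to a coarser grid.

Above the threshold, any stepwise rate for generators satisfying Condition 2 transfers to the sampler. The next result recovers the polynomial rate stated by Huang et al. for a restricted network class, without assuming stability.

Let $X\in[0,1]^p$, $\varepsilon_s\in[0,1]^d$, $d_{in}=p+q+d$ and $\eta_n=n^{-\beta/(2\beta+d_{in})}$. Let $\mathcal M$ be the set of $\mathcal Y$-valued maps with components in $\mathcal H^\beta([0,1]^{d_{in}},B)$. Form $\mathcal G$ by taking a minimal $\eta_n$-net of $\mathcal M$ in supremum norm and replacing each element by a $\mathcal Y$-valued ReLU network within distance $\eta_n$.

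**Corollary 1.** *Suppose that Condition 1 holds, $\beta>\kappa$, and $g_s^*\in\mathcal M$ for all $s$. If $\hat g_s$ minimizes $\hat{\mathcal L}_s$ over $\mathcal G$, with any $m\ge2$, then*
$$
\mathbb E\,\mathcal E\le Cn^{-\beta/\{2(2\beta+d_{in})\}},
$$
*where $C$ does not depend on $n$ or $m$.*

### 3.3 Singular targets

Generative models are often applied to responses that lie on a lower-dimensional set. Define $\Omega_{\rm sing}$ and $\Omega_{\rm sing}^{\rm st}$ as above, but without Condition 1(b).

**Theorem 3.** *If $q\ge2$ and $\beta\ge2$, then*
$$
\Omega_{\rm sing}(\delta)\asymp\delta^{2/(q+1)},\qquad
\Omega_{\rm sing}^{\rm st}(\delta)\gtrsim\delta^{2(2q+1)/\{(q+1)(q+2)\}} .
$$

**Remark 4.** Both exponents are below one, and they equal the Lipschitz exponents of Remark 3. In the second bound the target is uniform on a circle, and the fitted generators are analytic in the state.

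## 4 Conclusion and discussion

Under density bounds, the smoothness of the fitted generators decides whether stepwise Energy Distance errors add up. The critical smoothness is $(q+1)/2$, the order of the Sobolev space dual to the Energy Distance. Stability of the true chain changes the exponent below this threshold but does not move the threshold.

The lower bounds in Theorems 1–3 concern the worst fitted chain with given stepwise errors. They do not show that a particular training algorithm produces that chain. We have not determined the exact exponent for stable chains with singular targets, or the best dependence of the constants on $S$. It would also be useful to find the corresponding sharp bounds when noise is injected between steps, as Block et al. (2023) do in behavior cloning.

## References

Asadi, K., Misra, D. and Littman, M. (2018). Lipschitz continuity in model-based reinforcement learning. *ICML*.

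Block, A., Jadbabaie, A., Pfrommer, D., Simchowitz, M. and Tedrake, R. (2023). Provable guarantees for generative behavior cloning. *NeurIPS*.

Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.

Chen, J., Guo, Z. and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.

Debes, B. and Tuytelaars, T. (2026). Bellman contraction under MMD: a unified framework. arXiv:2611.17116.

DeVore, R. and Sharpley, R. (1984). Maximal functions measuring smoothness. *Mem. Amer. Math. Soc.* 47, no. 293.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 441–463.

Huang, J., Xu, G. and Zhu, J. (2026). Theoretical analysis of Engression and Reverse Markov Engression. arXiv:2606.01002.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 3–86.

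Lou, A. and Ermon, S. (2023). Reflected diffusion models. *ICML*.

Modeste, T. and Dombry, C. (2024). Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *J. Mach. Learn. Res.* 25.

Ross, S. and Bagnell, J. A. (2010). Efficient reductions for imitation learning. *AISTATS*.

Rudolf, D. and Schweizer, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24, 2610–2639.

Shen, X. and Meinshausen, N. (2025). Engression: extrapolation through the lens of distributional regression. *J. R. Stat. Soc. B* 87, 653–677.

Shen, X., Meinshausen, N. and Zhang, T. (2025). Reverse Markov learning: multi-step generative models for complex distributions. arXiv:2502.13747.

Simchowitz, M., Pfrommer, D. and Jadbabaie, A. (2025). The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

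Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143, 1249–1272.

Tan, W., Li, B. and Xue, L. (2026). Belted Engression: sufficient dimension reduction for generative distributional regression. arXiv:2609.23789.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 103–114.

# Supplementary Material

## S1 Preliminaries

**Removing the covariate.** It suffices to prove Theorems 1–3 without covariates. Each claimed upper bound has the form $\omega(t)=t^a$ with $a\le1$, or $\omega(t)=t\log^{1/2}(e+1/t)$. Both satisfy $\omega(t)\le(1+t/\delta)\omega(\delta)$. We apply the bound at each $x$, with $t$ the sum of the conditional stepwise errors, and then integrate. That sum has mean at most $S\delta$.

**A Sobolev norm.** For a finite signed measure $\mu$ on $\mathcal Y$, let
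$$
\|\mu\|_*=\sup\Big\{\int f\,d\mu:\ \|f\|_{H^\kappa(\mathbb R^q)}\le1\Big\}.
$$
For probability measures on $\mathcal Y$,
$$
\mathcal D(\mu,\nu)\asymp\|\mu-\nu\|_* . \tag{1}
$$
Indeed, $\mathcal D^2(\mu,\nu)=c_q\int|\mathcal F(\mu-\nu)(\xi)|^2\|\xi\|^{-q-1}d\xi$, where $\mathcal F$ is the Fourier transform (Székely and Rizzo, 2013). Only frequencies $\|\xi\|\le1$ need attention. Testing against a smooth cutoff of $e^{i\xi\cdot y}-1$ gives $|\mathcal F(\mu-\nu)(\xi)|\lesssim\|\xi\|\,\|\mu-\nu\|_*$ there, and $\|\xi\|^{1-q}$ is locally integrable.

We use the extension operator of Stein (1970, Chapter VI), which maps Sobolev spaces on $\mathcal Y$ boundedly to those on $\mathbb R^q$, simultaneously for all orders. In particular, (1) shows that $\mathcal D(\mu,\nu)$ dominates a constant times the distance between the means. It also shows that Condition 3 gives $\|\mu K_s\|_*\lesssim\|\mu\|_*$ for signed measures of total mass zero.

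**Concentration at a scale.** All scales are rounded down to powers of $1/2$, which affects only constants. Let $\mathcal Q_r$ be the partition of $\mathcal Y$ into cubes of side $r$, and let $RQ$ be the concentric dilation of $Q$ by a factor $R$. For a finite positive measure $\mu$, define
$$
[\mu]_r=\Big\{r^{-q}\sum_{Q\in\mathcal Q_r}\mu(Q)^2\Big\}^{1/2}.
$$
This is the $L^2$ norm of the histogram of $\mu$. If $r\le\ell$, then $[\mu]_r\le(\ell/r)^{q/2}[\mu]_\ell$.

**Local polynomial approximation.** Put $N=\lceil\max(\beta,\kappa)\rceil$. Following the classical description of smoothness by local oscillation (DeVore and Sharpley, 1984), define for continuous $u$
$$
o_ru(y)=\inf_{\deg\pi\le N}\ \sup\{|u(z)-\pi(z)|:\ z\in\mathcal Y,\ \|z-y\|_\infty\le2r\}.
$$
Let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree at most $N$. Let $\{\varphi_Q\}_{Q\in\mathcal Q_r}$ be a smooth partition of unity on $\mathcal Y$, with $\varphi_Q$ supported in $2Q$ and $|\partial^\alpha\varphi_Q|\lesssim r^{-|\alpha|}$. Set $A_ru=\sum_Q\varphi_Q\Pi_Qu$.

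The operator $A_r$ reproduces polynomials of degree at most $N$. Its kernel vanishes when $\|y-z\|_\infty>2r$ and satisfies $|\partial_y^\alpha A_r(y,z)|\lesssim r^{-q-|\alpha|}$. Thus $\mu A_r$ is a signed density on $\mathcal Y$ with the same mass as $\mu$, and
$$
|u-A_ru|\lesssim o_ru,\qquad \|\mu A_r\|_2\lesssim[\mu]_r . \tag{2}
$$

The first lemma is a form of the Bramble–Hilbert lemma; see Dupont and Scott (1980).

**Lemma 1.** *Fix $R\ge1$, and let $\|f\|_{H^\kappa}\le1$. For $Q\in\mathcal Q_t$ there are numbers $c_Q\ge0$ and polynomials $\pi_Q$ of degree below $\kappa$, with coefficients bounded by $c_Q$, such that*
$$
t^q\sum_Qc_Q^2\lesssim1,\qquad |f-\pi_Q|\le t^\kappa c_Q\ \text{ on }RQ .
$$

*Proof.* Choose $\pi_Q$ so that all derivatives of $f-\pi_Q$ of order below $\kappa$ have mean zero on $RQ$. Since $\kappa>q/2$, the Poincaré and Sobolev inequalities give, after rescaling,
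$$
\|f-\pi_Q\|_{L^\infty(RQ)}\lesssim t^{\kappa-q/2}\|f\|_{H^\kappa(RQ)}.
$$
For noninteger $\kappa$ we use the Sobolev–Slobodeckij norm. The means of the derivatives of $\pi_Q$ over $RQ$ are $O(t^{-q/2}\|f\|_{H^\kappa(RQ)})$. Descending induction on the order gives the same bound for the derivatives on $RQ$, and hence for the coefficients. Take $c_Q=Ct^{-q/2}\|f\|_{H^\kappa(RQ)}$ and use the bounded overlap of the cubes $RQ$. ∎

**Lemma 2.** *Let the kernel $L$ be generated by a random map $T:\mathcal Y\to\mathcal Y$ with uniformly bounded $a$-Hölder norm, where $0<a\le N$. If $r^{\min(a,1)}\lesssim t$ and $\|f\|_{H^\kappa}\le1$, then for every finite positive $\mu$,*
$$
\int o_r(Lf)\,d\mu\lesssim(r^a+t^\kappa)[\mu L]_t .
$$
*Consequently,*
$$
\|(\mu-\mu A_r)L\|_*\lesssim(r^a+t^\kappa)[\mu L]_t,\qquad
\|\mu-\mu A_r\|_*\lesssim r^\kappa[\mu]_r . \tag{3}
$$

*Proof.* Suppose that $T(y)\in Q\in\mathcal Q_t$. Then $T$ maps the $2r$-neighborhood of $y$ into $RQ$, for a fixed $R$. The function $\pi_Q\circ T$ has $a$-Hölder norm $O(c_Q)$. Lemma 1 and Taylor's theorem therefore give
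$$
o_r(f\circ T)(y)\lesssim(t^\kappa+r^a)c_Q .
$$
Since $u\mapsto o_ru(y)$ is a seminorm, we may average over $T$ and then integrate over $y$. The Cauchy–Schwarz inequality gives $\sum_Qc_Q\,\mu L(Q)\lesssim[\mu L]_t$, which proves the first claim. The first bound in (3) follows from (2). The second is the case $T(y)=y$, $a=\kappa$, $t=r$. ∎

The next lemma shows that a small training error limits how much a fitted kernel can concentrate any input law.

**Lemma 3.** *For every finite positive $\nu$ and every $h\in L^2(\mathcal Y)$,*
$$
[\nu]_t\lesssim\|h\|_2+t^{-\kappa}\|\nu-h\|_* . \tag{4}
$$
*Suppose that Conditions 1 and 2 hold, $e_s\le\delta$ and $r^b\lesssim t$. Then, for every finite positive $\mu$,*
$$
[\mu\hat K_s]_t\lesssim(1+\delta t^{-\kappa})[\mu]_r . \tag{5}
$$
*If Condition 3 also holds and $r\le\ell\le t$, then*
$$
[\mu\hat K_s]_t\lesssim\{1+\delta t^{-\kappa}(\ell/r)^{q/2}\}[\mu]_\ell . \tag{6}
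$$

*Proof.* Let $v=t^{-q}\sum_{Q\in\mathcal Q_t}\nu(Q)\chi_Q$, where $\chi_Q\ge1_Q$ is a rescaled smooth bump. Then
$$
\int v\,d\nu\ge[\nu]_t^2,\qquad \|v\|_2\lesssim[\nu]_t,\qquad \|v\|_{H^\kappa}\lesssim t^{-\kappa}[\nu]_t .
$$
Splitting $\nu=h+(\nu-h)$ proves (4).

Jensen's inequality and Condition 1 give $\int|K_sw|^2dy\le B\int w^2dP_{s-1}\le B^2\|w\|_2^2$. Duality gives the first of the following bounds. The second follows from the Cauchy–Schwarz inequality and the lower bound on the density of $P_s$:
$$
\|hK_s\|_2\lesssim\|h\|_2,\qquad \|h(\hat K_s-K_s)\|_*\lesssim\delta\|h\|_2 . \tag{7}
$$

Let $\bar\mu$ be the histogram of $\mu$ at scale $r$. Couple $\mu$ and $\bar\mu$ within each cube, and apply $\hat g_s$ to both points with the same noise. The outputs are within distance $O(t)$, so $[\mu\hat K_s]_t\lesssim[\bar\mu\hat K_s]_t$. Now (5) follows from (4) and (7) with $\nu=\bar\mu\hat K_s$ and $h=\bar\mu K_s$.

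For (6), take $h=\bar\mu A_\ell K_s$ instead. Since $[\bar\mu]_\ell=[\mu]_\ell$, we have $\|h\|_2\lesssim[\mu]_\ell$. By (7), stability and (3),
$$
\|\bar\mu\hat K_s-h\|_*\lesssim\delta[\mu]_r+\ell^\kappa[\mu]_\ell .
$$
Substituting in (4) completes the proof. ∎

## S2 Upper bound in Theorem 2

Hölder balls are nested up to constants, so we may assume that $\beta\le\kappa$. Then $\beta\le\kappa b$. Define
$$
\ell_{S-1}=\delta^{1/\kappa},\qquad
\ell_{s-1}^{\,2\kappa+q/b}=r_s^{\,2\beta+q}=\delta^2\ell_s^q\qquad(1\le s\le S-1). \tag{8}
$$
Solving the recursion gives $\ell_s=\delta^{\theta_{S-s+1}}$ and $r_1^\beta=\delta^{\gamma^{\rm st}}$. The sequence $\theta_j$ is nonincreasing, so $\delta\le\ell_s^\kappa$. Together with $\beta\le\kappa b$, this gives
$$
\ell_{s-1}^{1/b}\le\ell_s\le\ell_{s-1},\qquad r_s\le\ell_s,\qquad r_s^b\le\ell_{s-1},\qquad \ell_{s-1}^\kappa\le r_s^\beta . \tag{9}
$$

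We first show that
$$
[\hat P_s]_{\ell_s}\lesssim1\qquad(0\le s\le S-1). \tag{10}
$$
For $s=S-1$, use (4) with $h=P_{S-1}$ and $\|\hat P_{S-1}-P_{S-1}\|_*\lesssim\delta$. To pass from $s$ to $s-1$, use (6) with $\ell=\ell_s$, $t=\ell_{s-1}$ and $r=t^{1/b}$. By (8), $\delta t^{-\kappa}(\ell/r)^{q/2}\asymp1$.

Next fix $1\le s<S$, and put $\mu=\hat P_s$ and $r=r_s$. Decompose
$$
\mu(\hat K_s-K_s)=\mu A_r(\hat K_s-K_s)-(\mu-\mu A_r)K_s+(\mu-\mu A_r)\hat K_s .
$$
Bound the first term by (2) and (7), the second by stability and (3), and the third by (3) with $t=\ell_{s-1}$. Using (10), we obtain
$$
\|\hat P_s(\hat K_s-K_s)\|_*\lesssim(\delta+r^\kappa)(\ell_s/r)^{q/2}+r^\beta+\ell_{s-1}^\kappa\lesssim r_s^\beta .
$$
The last step uses (8), (9) and $r^\kappa(\ell_s/r)^{q/2}\le\ell_s^\kappa$. For $s=S$, the left side is $O(\delta)$.

Finally,
$$
\hat P_0-P_0=\sum_{s=1}^S\hat P_s(\hat K_s-K_s)K_{s-1}\cdots K_1 .
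$$
Stability gives $\mathcal E\lesssim\delta+\sum_{s<S}r_s^\beta\lesssim r_1^\beta$. ∎

## S3 Upper bounds in Theorem 1

### S3.1 Stability is automatic above the threshold

Suppose that $\beta>\kappa$, or that $\beta=\kappa$ is an integer. Let $T=g_s^*(\cdot,\varepsilon_s)$. Condition 1 gives
$$
\mathbb E\|v\circ T\|_{H^j(\mathcal Y)}^2\lesssim\|v\|_{H^j(\mathbb R^q)}^2 \tag{11}
$$
for $j=0$. Since $T$ is Lipschitz, (11) also holds for $j=1$. Interpolation then gives it for $j=1/2$.

Let $f$ be smooth and $|\alpha|\le\kappa$. The derivative $\partial^\alpha(f\circ T)$ is a sum of terms $c\cdot(\partial^{\alpha'}f)\circ T$ with $|\alpha'|\le|\alpha|$. Each $c$ is a polynomial in derivatives of $T$ of order at most $|\alpha|$.

If $\kappa$ is an integer, these coefficients are bounded, and we use (11) with $j=0$. Otherwise they are Hölder of an order greater than $1/2$, so multiplication by them is bounded on $H^{1/2}(\mathcal Y)$. We then use (11) with $j=1/2$.

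In both cases $\|K_sf\|_{H^\kappa(\mathcal Y)}\lesssim\|f\|_{H^\kappa}$. By density and (1), this is Condition 3. Section S2 now gives $\mathcal E\lesssim\delta$.

### S3.2 The remaining cases

Put
$$
\ell=\delta^{1/\kappa},\qquad \Delta_s=P_s\hat K_s-P_{s-1},\qquad L_s=\hat K_{s-1}\cdots\hat K_1,
$$
where $L_1$ is the identity. Telescoping in the other order gives
$$
\hat P_0-P_0=\sum_{s=1}^S\Delta_sL_s,\qquad \|\Delta_s\|_*\lesssim\delta . \tag{12}
$$

**Lemma 4.** *Assume Condition 1(a), and let $s\ge2$. Let $u$ be continuous with $|u|\lesssim1$. Suppose that $\int o_ru\,d\mu\lesssim r^a[\mu]_r$ for all finite positive $\mu$ and all dyadic $r\in[\ell,1]$. Then*
$$
\Big|\int u\,d\Delta_s\Big|\lesssim\ell^a+\delta\Big\{\sum_{\ell\le r\le1}r^{2(a-\kappa)}\Big\}^{1/2},
$$
*where the sum is over dyadic $r$.*

*Proof.* By (4), $[P_s\hat K_s+P_{s-1}]_\ell\lesssim1$. Hence $u-A_\ell u$ contributes $O(\ell^a)$.

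Taking $\mu$ with density $o_ru$ in the hypothesis gives $\|o_ru\|_2\lesssim r^a$. Put $v_r=(A_{r/2}-A_r)u$. Since $A_{r/2}-A_r$ annihilates polynomials of degree at most $N$, we have $|\partial^\alpha v_r|\lesssim r^{-|\alpha|}o_ru$. After extension and interpolation, $\|v_r\|_{H^j}\lesssim r^{a-j}$ for $0\le j\le\kappa+1$. For $r'\le r$, it follows that
$$
|\langle v_r,v_{r'}\rangle_{H^\kappa}|\le\|v_r\|_{H^{\kappa+1}}\|v_{r'}\|_{H^{\kappa-1}}\lesssim(r'/r)\,(rr')^{a-\kappa}.
$$
Thus $A_\ell u=A_1u+\sum_{\ell<r\le1}v_r$ has squared $H^\kappa$ norm $O(\sum_rr^{2(a-\kappa)})$. Pairing it with $\Delta_s$ proves the lemma. ∎

Let $\beta\le\kappa$ and $s\ge2$. The generator of $L_s$ is a composition of $s-1$ fitted maps, so it is $a$-Hölder with $a=\beta b^{s-2}$. For $r\ge\ell$, put $t=r^{b^{s-1}}$. Iterating (5) gives $[\mu L_s]_t\lesssim[\mu]_r$. Also $t^\kappa\le r^a$.

By Lemma 2, $u=L_sf$ satisfies the hypothesis of Lemma 4 whenever $\|f\|_{H^\kappa}\le1$. Therefore $\|\Delta_sL_s\|_*$ is $O(\delta^{a/\kappa})$ if $a<\kappa$, and $O(\delta\sqrt{\log(1/\delta)})$ if $a=\kappa$. Summing in (12) proves the upper bounds. ∎

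## S4 Lower bounds in Theorems 1 and 2

It suffices to construct, for all small $\delta$, examples with $e_s\lesssim\delta$. Below, $U$ is a uniform point of $\mathcal Y$, drawn afresh at each step. The first coordinate vector is $\mathbf e_1$, and $c>0$ is a sufficiently small constant.

### S4.1 Two perturbations of the uniform law

The first perturbation creates atoms while preserving local moments.

**Lemma 5.** *There are $\eta>0$ and maps $V_\tau:[0,1]\to[0,1]$, $0\le\tau\le1$, with the following properties. They are jointly Lipschitz in $(\tau,u)$ and fix both endpoints. The map $V_0$ is the identity, and $V_1(u)=1/2$ for $|u-1/2|\le\eta$. Finally, $\int_0^1V_\tau(u)^jdu=1/(j+1)$ for all $\tau$ and all $j\le N$.*

*Proof.* Choose $\chi_1,\dots,\chi_N\in C_c^\infty(0,1/4)$ with $\int ju^{j-1}\chi_i\,du=1\{i=j\}$. Let $\Phi(a)$ be the change in the first $N$ moments caused by adding $\sum_ia_i\chi_i$ to the identity. Then $\Phi(0)=0$ and $\Phi'(0)=I$, so $\Phi$ has a smooth local inverse.

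Let $\zeta(u)=1/2-u$ for $|u-1/2|\le\eta$. Let $\zeta$ vanish for $|u-1/2|\ge2\eta$, and interpolate linearly in between. Adding $\tau\zeta$ to the identity changes the moments by a vector $w(\tau)=O(\eta^2)$ that is polynomial in $\tau$. For small $\eta$, put $a(\tau)=\Phi^{-1}\{-w(\tau)\}$ and
$$
V_\tau(u)=u+\tau\zeta(u)+\sum_ia_i(\tau)\chi_i(u).
$$
The two modifications have disjoint supports, so their effects on the moments cancel. For small $\eta$, the values stay in $[0,1]$. ∎

Define $Z_{\tau,\ell}$ by applying a rescaled copy of $V_\tau$ to every coordinate of $U$, within the cube of $\mathcal Q_\ell$ containing $U$. Let $\Gamma_\ell$ be the set of centers of these cubes. Then
$$
Z_{0,\ell}=U,\qquad \mathbb P(Z_{1,\ell}\in\Gamma_\ell)\ge(2\eta)^q,\qquad \|Z_{\tau,\ell}-Z_{\tau',\ell}\|\lesssim\ell|\tau-\tau'| .
$$
On each cube, the laws of $Z_{\tau,\ell}$ and $U$ have the same moments up to degree $N$. Lemma 1 therefore gives
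$$
\mathcal D(Z_{\tau,\ell},U)\lesssim\ell^{\kappa+q}\sum_Qc_Q\lesssim\ell^\kappa . \tag{13}
$$

The second perturbation shifts the mean. For $|a|\le1/2$, let $W_a=U+aU_1(1-U_1)\mathbf e_1$. Its density is at most $2$ and differs from one by at most $2|a|$. Hence
$$
\mathcal D(W_a,U)\lesssim|a|,\qquad \mathbb EW_a-\mathbb EU=a\mathbf e_1/6 . \tag{14}
$$

### S4.2 Stable chains

Let every true generator return $U$, so that Condition 3 holds with $M=0$. Taking $\hat g_1=W_{c\delta}$ and fitting the other steps exactly gives $\mathcal E\gtrsim\delta$. This proves every lower bound of order $\delta$ in both theorems.

Now let $\beta<\kappa$, and use the scales in (8). Set $\hat g_S=Z_{1,\ell_{S-1}}$, so that $e_S\lesssim\delta$ by (13). For $2\le s\le S-1$, set $\hat g_s(y)=Z_{\phi_s(y),\ell_{s-1}}$, with $\phi_s$ chosen as follows.

If $\beta\ge1$, all the $\ell_s$ equal $\delta^{1/\kappa}$. We take $\phi_s=1$, and (13) gives $e_s\lesssim\delta$.

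If $\beta<1$, take
$$
\phi_s(y)=\{1-c\,\ell_{s-1}^{-1/\beta}\operatorname{dist}(y,\Gamma_{\ell_s})\}_+ .
$$
For small $c$, the generator satisfies Condition 2. It differs from the true generator only on a set of volume $O(\ell_{s-1}^{q/\beta}\ell_s^{-q})$. By (13) and (8),
$$
e_s^2\lesssim\ell_{s-1}^{2\kappa+q/\beta}\ell_s^{-q}\asymp\delta^2 .
$$

In both cases $\phi_s=1$ on $\Gamma_{\ell_s}$, so $\hat P_1(\Gamma_{\ell_1})\ge(2\eta)^{q(S-1)}$.

Let $\phi_1$ be a sum of rescaled smooth bumps with values in $[0,1]$, equal to one on $\Gamma_{\ell_1}$ and supported in cubes of side $r_1$ around its points. These cubes have disjoint interiors by (9). Set $\hat g_1(y)=W_{cr_1^\beta\phi_1(y)}$. This generator satisfies Condition 2, and
$$
e_1^2\lesssim r_1^{2\beta}(r_1/\ell_1)^q\asymp\delta^2 .
$$
By (14), the final mean is wrong by $(c/6)r_1^\beta\int\phi_1d\hat P_1\gtrsim r_1^\beta$. Thus $\mathcal E\gtrsim\delta^{\gamma^{\rm st}}$. ∎

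### S4.3 Chains without stability

Let $\beta<\kappa$. Now use the scales $\ell_{S-1}=\delta^{1/\kappa}$ and $\ell_{s-1}=\ell_s^b$. Since $V_1(U_1)$ is not uniform modulo one, there is a smooth, one-periodic, mean-zero function $\psi$ with $|\psi|\le1$ and $\mathbb E\psi\{V_1(U_1)\}\ne0$.

Set $g_S^*=U$ and $\hat g_S=Z_{1,\ell_{S-1}}$. All other steps will be fitted exactly. If $\beta\ge1$, let steps $2,\dots,S-1$ be the identity.

If $\beta<1$, let step $s\in\{2,\dots,S-1\}$ draw its first coordinate from the density
$$
z\mapsto1+c\,\psi(y_1/\ell_s)\,\psi(z/\ell_{s-1}),
$$
and its other coordinates independently and uniformly. This kernel preserves the uniform law. The quantile function of the density $1+a\psi(z/\ell_{s-1})$ has derivative $O(\ell_{s-1})$ with respect to $a$, for $|a|\le1/2$. The increments of the quantile generator are therefore at most a constant times
$$
c\,\ell_{s-1}\min(1,\|y-y'\|/\ell_s)\lesssim c\|y-y'\|^\beta ,
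$$
so Condition 2 holds. Moreover,
$$
\int\psi(z_1/\ell_{s-1})\,d\hat P_{s-1}=c\|\psi\|_2^2\int\psi(y_1/\ell_s)\,d\hat P_s .
$$

In both cases, $\psi(y_1/\ell_1)$ has mean zero under $P_1$, while its mean under $\hat P_1$ is bounded away from zero. Take $g_1^*(y)=\hat g_1(y)=W_{c\ell_1^\beta\psi(y_1/\ell_1)}$. Then (14) gives $\mathcal E\gtrsim\ell_1^\beta\asymp\delta^{\beta b^{S-2}/\kappa}$.

It remains to treat noninteger $\beta=\kappa$. Choose $J$ with $2^{-J\kappa}\asymp\delta$, and a smooth probability density $w$ supported in the interior of $\mathcal Y$. Put
$$
u(y)=\sum_{j=1}^J2^{-j\kappa}\cos(2^jy_1),\qquad
h(y)=\frac{c\delta}{\sqrt J}\sum_{j=1}^J2^{j(\kappa-1)}\partial_1\{w(y)\sin(2^jy_1)\}.
$$
Since $\kappa$ is not an integer, the lacunary sum $u$ has $\kappa$-Hölder norm bounded independently of $J$. Also $\int h=0$ and $|h|\le1$ for small $c$.

After multiplication by $(1+\|\xi\|)^{-\kappa}$, the Fourier transform of the $j$th term in the sum defining $h$ is bounded by translates of a fixed rapidly decreasing function to $\pm2^j\mathbf e_1$. Hence $\|h\|_*\lesssim\delta$. Integration by parts and the rapid decay of $\mathcal Fw$ give
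$$
\int uh=\frac{c\delta}{\sqrt J}\sum_{j,k}2^{(j-k)(\kappa-1)}\int w\sin(2^jy_1)\sin(2^ky_1)\,dy
=\frac{c\delta}{\sqrt J}\{J/2+O(1)\}.
$$
Let all true steps $s\ge2$ return $U$. Fit them exactly, except that $\hat K_2$ has density $1+h$. Take $g_1^*(y)=\hat g_1(y)=W_{cu(y)}$. Then $\mathcal E\gtrsim\delta\sqrt J$ by (14). ∎

## S5 Proof of Theorem 3

**Upper bound.** We use (12), whose first term is $O(\delta)$. For $s\ge2$, the generator of $L_s$ has a uniformly Lipschitz derivative.

The squared Energy Distance is a constant multiple of its average over one-dimensional projections. On the line,
$$
\mathcal D(\mu,\nu)=\sqrt2\sup\Big\{\int f\,d(\mu-\nu):\ f(0)=0,\ \|f'\|_2\le1\Big\}.
$$
It therefore suffices to bound $\int f\circ T\,d\Delta_s$ for such $f$ and for scalar $T$ with bounded $2$-Hölder norm. Extend $T$ to $\mathbb R^q$ with comparable norm and fixed compact support.

We claim that, uniformly in $z$,
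$$
\sum_{Q\in\mathcal Q_r:\ z\in T(5Q)}|T(5Q)|\lesssim r^{2-q}, \tag{15}
$$
where $|\cdot|$ denotes length. Let $v_Q=\max_i|\partial_iT|$ at the center of $Q$. Then $|T(5Q)|\le C_1r(v_Q+r)$. For any fixed $C_2$, cubes with $v_Q\le C_2r$ contribute $O(r^{2-q})$.

For any other cube in the sum, let $i$ attain the maximum, and put $R=1+8C_1$. If $C_2$ is large, then $|\partial_iT|\ge v_Q/2$ throughout $RQ$. Every line through $Q$ in direction $i$ then contains a root of $T=z$ in $RQ$. Hence
$$
|T(5Q)|\lesssim r^{2-q}\int\sum_{y_i:\ y\in RQ,\ T(y)=z}|\partial_iT(y)|\ dy_{-i}.
$$
On any line, $\partial_iT$ vanishes between any two roots, by Rolle's theorem. Since $\partial_iT$ is bounded, Lipschitz and compactly supported, the sum of $|\partial_iT|$ over all roots on the line is $O(1)$. Bounded overlap of the cubes $RQ$ proves (15).

The squared oscillation of $f\circ T$ on $5Q$ is at most $|T(5Q)|\int_{T(5Q)}(f')^2$. By (15), these squared oscillations sum to $O(r^{2-q})$. The Cauchy–Schwarz inequality gives $\int o_r(f\circ T)\,d\mu\lesssim r[\mu]_r$. Lemma 4 with $a=1<\kappa$ now yields $\mathcal E\lesssim\delta^{1/\kappa}$.

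**Lower bounds.** Put $\ell=\delta^{1/\kappa}$. Let all true steps $s\ge2$ return $U$. Fit them exactly, except that $\hat g_2=Z_{1,\ell}$.

For the first bound, take $g_1^*(y)=\hat g_1(y)=y_1\mathbf e_1$. The two final distribution functions on this axis differ by $\ell F(z/\ell)$, for a fixed nonzero periodic function $F$. Thus $\mathcal E\asymp\ell$.

For the stable bound, fix a circle of radius $c$ inside $\mathcal Y$, parametrized at constant speed by $\alpha\in\mathbb R/\mathbb Z$. Let $K_1$ be uniform on this circle for every input. Condition 3 holds with $M=0$.

Choose a dyadic $a\le\ell$ with $a^{q+2}\asymp\delta^2\ell^q$, and put $k=\ell/a$. Let $\Theta$ have density $1+\cos(2\pi\alpha/a)$. Let $\xi$ and $\xi'$ be uniform on $\{0,\dots,k-1\}^q$, with all three variables independent. Fix $y_0\in\Gamma_\ell$, and let $\hat g_1(y)$ be the point of the circle with parameter
$$
\Theta+(\xi-\xi')\cdot(y-y_0)/k .
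$$
This generator is analytic in $y$ and satisfies Condition 2 for small $c$. Its parameter has density $1+\phi(y)\cos(2\pi\alpha/a)$, where
$$
\phi(y)=\big|\mathbb E\exp\{2\pi i\,\xi\cdot(y-y_0)/\ell\}\big|^2 .
$$
We have $0\le\phi\le1$, $\phi=1$ on $\Gamma_\ell$, and $\int\phi\,dy=k^{-q}$.

The chord length is $2c|\sin\pi(\alpha-\alpha')|$, and the $j$th Fourier coefficient of $|\sin\pi\alpha|$ is $-2/\{\pi(4j^2-1)\}$. Hence the density $1+v\cos(2\pi\alpha/a)$ is at Energy Distance of order $a|v|$ from the uniform law on the circle. It follows that
$$
e_1^2\lesssim a^2k^{-q}\asymp\delta^2,\qquad
\mathcal E\asymp a\int\phi\,d\hat P_1\gtrsim a\asymp\delta^{2(2q+1)/\{(q+1)(q+2)\}} .
$$
This completes the proof. ∎

## S6 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* The construction in Proposition 2 of Yarotsky (2017) gives a ReLU network $h_k$, of width at most four and depth $k+O(1)$, with $|h_k(x)-x^2|\le4^{-k}$ on $[0,1]$. For some $k=H_1-O(1)$, the function
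$$
\hat g_1(x,y,\varepsilon)=\min\big\{1,\ x+(4^k|y-h_k(x)|-1)_+\big\}
$$
belongs to $\mathcal G_1$. It equals $x$ when $y=x^2$, so its empirical and population losses are zero. Both losses are nonnegative by the triangle inequality. Thus $\hat g_1$ minimizes both.

Fix any $\hat g_2\in\mathcal G_2$ and its two inputs other than $x$. As a function of $x$, it has at most $3(W_2+1)^{H_2}$ affine pieces. On each piece, the set where it is within $3\cdot4^{-k}$ of $x^2$ has length $O(2^{-k})$. Outside these sets, the composed sampler returns one.

The probability of any other output is therefore $O\{(W_2+1)^{H_2}2^{-k}\}$, which tends to zero. The Energy Distance between point masses at $1$ and $x$ is $\sqrt{2(1-x)}$, and its integral over $[0,1]$ is $2\sqrt2/3$. ∎

*Proof of Corollary 1.* The entropy bound of Kolmogorov and Tikhomirov (1959) gives $\log|\mathcal G|\lesssim\eta_n^{-d_{in}/\beta}$. For fixed $g$, the loss $\hat{\mathcal L}_s(g)$ is an average of $n$ independent bounded variables with mean $\mathcal L_s(g)$. Also, $\mathcal L_s$ is $2$-Lipschitz in supremum norm. Hoeffding's inequality and a union bound give
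$$
\mathbb Ee_s^2\lesssim\eta_n+(\eta_n^{-d_{in}/\beta}/n)^{1/2}\asymp\eta_n .
$$

Let $\tilde g_s\in\mathcal M$ be a net element from which $\hat g_s$ was formed. Its expected squared stepwise error is also $O(\eta_n)$, and it satisfies Condition 2. By Theorem 1, the chain built from the $\tilde g_s$ has expected final error $O(\eta_n^{1/2})$.

Run the two fitted chains with the same initial state and the same noise. Since the $\tilde g_s$ are Lipschitz in the state, the outputs differ by $O(\eta_n)$. The inequality $\mathcal D^2\le2W_1$ bounds the Energy Distance between their laws by $O(\eta_n^{1/2})$. The triangle inequality completes the proof. ∎
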